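# The Minimum Number of Rows in Formulations of Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Luedtke showed that a second-order stochastic dominance constraint with $N$ scenarios and $D$ reference values has a linear formulation with $O(N+D)$ rows. We determine how far this count can be reduced when bounds on auxiliary variables are not counted as rows. A formulation with $N+D-1$ rows and $ND$ columns always exists. If each reference value is at least $2t+1$ times as likely as any scenario, for an integer $t\ge2$, then every exact formulation with fewer rows has at least $2^t$ columns. Thus, for a fixed reference distribution and scenario probabilities of order $1/N$, saving a single row takes exponentially many columns. For equally likely scenarios and reference probabilities $n_k/N$ with integers $n_k\ge3$, we prove a second bound, which holds even if convexity rows are not counted. It shows that with at most $N^a$ columns, for a fixed integer $a\ge2$ and large $N$, the worst case is exactly $N+D-1$ rows whenever $D\le N/(a+4)$. The lower bounds extend to first-order formulations whose relaxation is the second-order constraint, and for these $N+D$ rows suffice.

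**Keywords:** Stochastic Programming, Stochastic Dominance Constraints, Extended Formulations, Lower Bounds, Linear Programming

## 1 Introduction

A stochastic dominance constraint requires that a whole class of decision makers prefer the outcome of a decision to a given reference outcome. For finite distributions, a second-order constraint can be passed to a linear programming solver. The number of rows then matters, because it is the order of the simplex basis. The formulation of Dentcheva and Ruszczyński [5] has $(N+1)D$ rows. Luedtke [11] reduced this to $2N+D$, and attributed much of the resulting speedup to the smaller basis. His formulations remain in use, see e.g. [1]. We ask how many rows are really needed.

Let $W$ take the value $w_i$ with probability $p_i>0$, for $i\in\mathcal N=\{1,\dots,N\}$. Let the reference variable $Y$ take the values $y_1<\dots<y_D$ with probabilities $q_k>0$, where $D\ge2$. We write $W\succeq_{(1)}Y$ if $\mathbb P\{W\le\eta\}\le\mathbb P\{Y\le\eta\}$ for all $\eta$, and $W\succeq_{(2)}Y$ if $\mathbb E[(\eta-W)^+]\le\mathbb E[(\eta-Y)^+]$ for all $\eta$. The set to be modeled is

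$$\mathcal S=\{w\in\mathbb R^N: W\succeq_{(2)}Y\}.$$

In an application, $w_i$ is replaced by the outcome $g(x,\xi^i)$ of a decision $x$ in scenario $i$.

A *formulation* of $\mathcal S$ is a system

$$Ew+Az=b,\qquad \ell\le z\le u,\qquad z\in\mathbb R^C, \tag{1}$$

which has a solution $z$ exactly when $w\in\mathcal S$. The data are arbitrary real numbers, and the bounds may be infinite. The *rows* are the equations. The *columns* are the $C$ variables $z_j$, including the slack variables of any inequalities. Bounds are not rows, since the simplex method handles them implicitly.

The same can be done for *convexity rows* [3]. These are rows $\sum_{j\in G}z_j=1$, for pairwise disjoint sets $G$ of variables with bounds $[0,\infty)$. We call all other rows *coupling rows*.

Our results are as follows.

1. There is always a formulation with $N+D-1$ rows and $ND$ columns (Theorem 3). This step is elementary.

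2. If $\min_kq_k\ge(2t+1)\max_ip_i$ for an integer $t\ge2$, every formulation with fewer than $2^t$ columns has at least $N+D-1$ rows (Theorem 7).

3. If $p_i=1/N$ and $q_k=n_k/N$ with integers $n_k\ge3$, each $k\ge2$ forces a coupling row beyond the first $N$, unless there are at least $\binom{n_1+\dots+n_k-2}{n_k-2}$ columns (Theorem 11). With polynomially many columns, this gives the exact worst case for $D$ up to a constant fraction of $N$ (Corollary 12). Once a redundant equation is deleted, Luedtke's formulation has the optimal number of coupling rows in this case.

4. If $D=N$ and all probabilities equal $1/N$, then $\lfloor3N/2\rfloor$ rows suffice. If in addition no three consecutive reference values are equally spaced, polynomially many columns require $N+\Omega(N/\log N)$ rows (Proposition 4 and Theorem 13). We do not close this gap.

5. First-order dominance has a mixed-integer formulation with $N+D$ rows whose relaxation describes $\mathcal S$. Under the hypotheses of item 2, this is within one row of the best possible (Theorem 14).

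As in [11], a formulation must describe the dominance constraint for all outcome vectors $w$. The lower bounds do not exclude smaller models built for one particular mapping $g$.

Section 2 reviews existing results and Section 3 gives the formulations. Sections 4 and 5 prove the lower bounds. Section 6 treats first-order dominance, and Section 7 lists open questions.

## 2 Review of Existing Results

We use two known characterizations.

**Lemma 1** ([5]; Lemma 1 in [11]). *$W\succeq_{(2)}Y$ if and only if $\mathbb E[(y_k-W)^+]\le\mathbb E[(y_k-Y)^+]$ for $k=1,\dots,D$.*

**Theorem 2** (Theorems 3 and 5 in [11]). *$W\succeq_{(2)}Y$ if and only if some $\pi\ge0$ satisfies*

$$w_i\ge\sum_{k=1}^Dy_k\pi_{ik},\qquad \sum_{k=1}^D\pi_{ik}=1\qquad i\in\mathcal N, \tag{2}$$

$$\sum_{i=1}^Np_i\pi_{ik}=q_k\qquad k=1,\dots,D. \tag{3}$$

*Moreover, $W\succeq_{(1)}Y$ if and only if some binary $\pi$ satisfies (2) and $\sum_ip_i\sum_{j<k}\pi_{ij}\le\sum_{j<k}q_j$ for $k=2,\dots,D$.*

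System (2)–(3) is Luedtke's formulation cSSD1. It has $N$ convexity rows and $N+D$ coupling rows, and one equation of (3) is redundant.

The theory of extended formulations measures size by the number of inequalities [6, 16]. For example, when $D=N$ and all probabilities are equal, sorting networks give formulations of $\mathcal S$ with $O(N\log N)$ inequalities [8, 9]. Lower bounds of this kind do not control the number of rows, since a box has many facets and needs no rows. Nor does counting vertices, since a box in $\mathbb R^C$ has $2^C$ of them. We know of no earlier bound beyond the trivial $N$ rows in model (1).

The closest earlier arguments are these. Section 4 begins, as does Yannakakis [16], by writing valid inequalities as combinations of the inequalities of a formulation. Section 5 uses triangular faces in the way that Shephard [15] does to prove that a polytope is indecomposable. Its conclusion is related to a theorem of Kaibel and Walter [10], by which a simple extension of a hypersimplex needs as many facets as the hypersimplex has vertices.

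## 3 Formulations with Fewer Rows

Put $d_k=y_k-y_{k-1}$ and $\bar q_k=q_k+\dots+q_D$.

**Theorem 3.** *$W\succeq_{(2)}Y$ if and only if there are $z_{ik}\in[0,1]$ such that*

$$w_i\ge y_1+\sum_{k=2}^Dd_kz_{ik}\qquad i\in\mathcal N, \tag{4}$$

$$\sum_{i=1}^Np_iz_{ik}=\bar q_k\qquad k=2,\dots,D. \tag{5}$$

*The same holds with "$\ge$" in (5). In particular, $\mathcal S$ has a formulation with $N+D-1$ rows and $ND$ columns.*

*Proof.* If $W\succeq_{(2)}Y$, take $\pi$ satisfying (2)–(3) and put $z_{ik}=\sum_{j\ge k}\pi_{ij}$.

Conversely, let $z$ satisfy (4), and (5) with "$\ge$". For each $k$, inequality (4) gives $y_k-w_i\le\sum_{j=2}^kd_j(1-z_{ij})$, and the right side is nonnegative. Hence

$$\mathbb E[(y_k-W)^+]\le\sum_{j=2}^kd_j(1-\bar q_j)=\mathbb E[(y_k-Y)^+],$$

and Lemma 1 applies. $\square$

We claim little novelty for Theorem 3. The variables $1-z_{ik}$ appear in Section 4 of [11], together with ordering inequalities which turn out to be unnecessary for the relaxation. Each equation in (5) is dual to the formula of Rockafellar and Uryasev [14] for conditional value-at-risk. Similar duals are used for weighted ordered averages in [12].

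More rows can be removed at the price of many columns. Let $H_k\subseteq[0,1]^N$ be the polytope defined by the $k$th equation of (5). It has at most $N2^{N-1}$ vertices. Following Dantzig and Wolfe [4], we may replace the variables of two levels $k$ and $k'$ by a convex combination of the vertices of $H_k\times H_{k'}$. For $D\ge3$ this gives $N+D-2$ rows and $2^{O(N)}+ND$ columns. Merging all levels gives $N+1$ rows. Any useful lower bound must therefore limit the number of columns.

Now suppose that

$$p_i=1/N\quad\text{for all }i,\qquad q_k=n_k/N\quad\text{with positive integers }n_k. \tag{6}$$

This is the case when $Y$ is defined on the same $N$ equally likely scenarios as $W$. Let $v_1\le\dots\le v_N$ list each $y_k$ exactly $n_k$ times. Let $\Pi(v)$ be the convex hull of the permutations of $v$, and let $\Delta_j=\{z\in[0,1]^N:\sum_iz_i=j\}$. Comparing support functions gives the standard identity (see e.g. [13])

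$$\Pi(v)=v_1\mathbf 1+\sum_{j=1}^{N-1}(v_{N-j+1}-v_{N-j})\Delta_j. \tag{7}$$

By Theorem 3, $\mathcal S=\Pi(v)+\mathbb R^N_+$. Thus $\Pi(v)$ is the face of $\mathcal S$ on which $\sum_iw_i$ is smallest.

**Proposition 4.** *Under (6), $\mathcal S$ has a formulation with at most $\lfloor3N/2\rfloor$ rows and $O(N^2)$ columns. If $v$ is an arithmetic progression, $N$ rows suffice.*

*Proof.* For $\alpha,\beta\ge0$ we have

$$\alpha\Delta_j+\beta\Delta_{j+1}=\Big\{z\in[0,\alpha+\beta]^N:\sum_iz_i=j\alpha+(j+1)\beta\Big\}.$$

Indeed, both sides are the convex hull of the permutations of the vector with $j$ entries $\alpha+\beta$, one entry $\beta$, and zeros elsewhere. Pairing the terms of (7) therefore leaves $\lfloor N/2\rfloor$ rows in addition to the $N$ rows containing $w$.

If $v$ is an arithmetic progression, $\Pi(v)$ is an affine image of a cube of dimension $\binom N2$ [17, Example 7.15]. No additional row is then needed. $\square$

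## 4 A Lower Bound for General Distributions

We first eliminate $w$. A *representation* of a polyhedron $P$ is an expression

$$P=\{Tz+w^0:z\in Q\},\qquad Q=\{z\in\mathbb R^C:Az=b,\ \ell\le z\le u\}.$$

Its rows and columns are those of the system defining $Q$. It is *reduced* if $A$ has full row rank and some point of $Q$ satisfies all bounds strictly.

For a nonempty face $F$ of $P$, let $Q_F$ be the set of points of $Q$ which are mapped into $F$. Let $J_F$ be the set of $j$ such that $\ell_j<z_j<u_j$ for some $z\in Q_F$.

**Lemma 5.** *(a) A formulation of $\mathcal S$ yields a representation of $\mathcal S$ with the same columns, the same convexity rows, and $N$ fewer coupling rows.*

*(b) A representation of $P$ yields a reduced representation of each nonempty face $F$, with columns $J_F$ and $\operatorname{rank}(A_{J_F})$ rows. It is obtained by fixing the other variables and deleting coupling rows.*

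*Proof.* (a) The set $\mathcal S$ is nonempty and lies in $\{w\ge y_1\mathbf 1\}$, so it contains no line. Hence $E$ has rank $N$. Solve $N$ of the rows for $w$ and substitute in the others. The convexity rows do not contain $w$ and are unaffected.

(b) The set $Q_F$ is a face of $Q$, so it is obtained by fixing the variables outside $J_F$ at bounds. By averaging, one point of $Q_F$ satisfies all remaining bounds strictly. Each convexity row keeps at least one variable, so these rows remain linearly independent. Extend them to a maximal independent set of rows, and delete the rest. $\square$

The next lemma says that independent knapsack equations cannot share rows unless there are many columns.

**Lemma 6.** *Let $I_1,\dots,I_d$ be disjoint index sets, let $P=P_1\times\dots\times P_d$ with*

$$P_k=\Big\{x\in[0,1]^{I_k}:\sum_{i\in I_k}p_ix_i=\theta_k\Big\},\qquad p_i>0,$$

*and let $t\ge2$ be an integer. Suppose that $|I_k|\ge t$, and that every 0–1 assignment to $t$ coordinates in $I_k$ extends to a point of $P_k$. Then a representation of $P$ with $m$ rows and $C$ columns satisfies*

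$$m\ge d\min\Big\{1,\frac{t}{\log_2(C+1)}\Big\}.$$

*Proof.* By Lemma 5(b) we may assume that the representation is reduced. The affine functions on $\mathbb R^C$ which vanish on $Q$ then form a space $\mathcal V$ of dimension $m$. Let $B$ be the box $\{\ell\le z\le u\}$, and regard each $x_i$ as an affine function of $z$.

*Step 1: slack functions.* The inequalities $x_i\ge0$ and $1-x_i\ge0$ hold on $Q$. By linear programming duality, there are affine functions $f_{i0}$ and $f_{i1}$ which are nonnegative on $B$ and satisfy

$$f_{i0}=x_i,\qquad f_{i1}=1-x_i\qquad\text{on }Q.$$

Each of them vanishes somewhere on $Q$, so its minimum over $B$ is zero. It is therefore a positive combination of slacks $z_j-\ell_j$ and $u_j-z_j$, with at most one slack for each $j$. Call $z_j$ *two-sided* if both of its slacks occur among all these functions, and *one-sided* if exactly one does.

Two functions containing opposite slacks of the same variable cannot vanish together. Since $t\ge2$, the functions $f_{i\epsilon}$ and $f_{i'\epsilon'}$ do vanish together whenever $i\ne i'$. Hence a two-sided variable occurs in $f_{i0}$ and $f_{i1}$ for a single index $i$, with opposite slacks, and in no other function. We say that it *belongs* to $i$.

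Let $\alpha_{i\epsilon}$ be the maximum over $B$ of the part of $f_{i\epsilon}$ contributed by two-sided variables. Consider a point of $Q$ with $f_{i,1-\epsilon}=0$. There this part attains its maximum, and $f_{i\epsilon}=1$. So $\alpha_{i\epsilon}\le1$.

Call $i$ *full* if $\alpha_{i0}=\alpha_{i1}=1$. For a full index $i$, move every variable belonging to $i$ from the bound at which its slack in $f_{i0}$ vanishes to the opposite bound. This defines a direction $\delta^i\in\mathbb R^C$. Along $\delta^i$, the function $f_{i0}$ increases by one, $f_{i1}$ decreases by one, and all the other functions are unchanged.

*Step 2: factors with a full index.* The functions

$$R_i=f_{i0}+f_{i1}-1,\qquad G_k=\sum_{i\in I_k}p_if_{i0}-\theta_k$$

lie in $\mathcal V$. Let $L_1$ be the set of $k$ for which $I_k$ contains a full index, and let $L_2$ be its complement. Let $\mathcal V'$ be the span of the $R_i$ with $i\in I_k$ and $k\in L_2$, and put $m'=\dim\mathcal V'$.

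If $i\in I_k$ is full, then $\delta^i$ changes $G_k$. It changes no other $G_{k'}$ and no function in $\mathcal V'$. So the $G_k$ with $k\in L_1$ are linearly independent modulo $\mathcal V'$, and

$$m\ge|L_1|+m'. \tag{8}$$

*Step 3: the other factors.* Suppose $L_2\neq\emptyset$, and consider the functions $f_{i\epsilon}$ with $i\in I_k$ and $k\in L_2$. Keep only the variables which occur in them, and only the bounds whose slacks occur in them. Let $Q'$ be the polyhedron defined by these bounds and by the vanishing of $\mathcal V'$. It contains the projection of $Q$. It is pointed, since every variable keeps a bound. The functions under consideration are nonnegative on it. Each two-sided variable keeps both bounds, and each one-sided variable keeps exactly one.

Choose $t$ indices from each $I_k$ with $k\in L_2$, and let $I^*$ be the set of chosen indices. For $\chi\in\{0,1\}^{I^*}$, the equations $f_{i\chi_i}=0$, $i\in I^*$, define a face of $Q'$. This face is nonempty by hypothesis. Take one of its vertices, and let $J^\chi$ be the set of one-sided variables with positive slack there. At a vertex, at most $m'$ variables are away from their retained bounds. Hence $|J^\chi|\le m'$.

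We claim that $J^\chi$ determines $\chi$. Each $i\in I^*$ is not full, so we can fix $\epsilon$, depending only on $i$, with $\alpha_{i\epsilon}<1$. If $\chi_i=\epsilon$, then $f_{i\epsilon}=0$ at the vertex, and no member of $J^\chi$ occurs in $f_{i\epsilon}$. If $\chi_i\ne\epsilon$, then $R_i=0$ gives $f_{i\epsilon}=1>\alpha_{i\epsilon}$, and some member of $J^\chi$ occurs in $f_{i\epsilon}$. This proves the claim.

There are at most $(C+1)^{m'}$ sets of at most $m'$ columns. Thus $2^{t|L_2|}\le(C+1)^{m'}$, which together with (8) proves the lemma. $\square$

**Theorem 7.** *Suppose that $\min_kq_k\ge(2t+1)\max_ip_i$ for an integer $t\ge2$. Then every formulation of $\mathcal S$ with $C$ columns has at least*

$$N+(D-1)\min\Big\{1,\frac t{\log_2(C+1)}\Big\}$$

*rows. In particular, a formulation with fewer than $N+D-1$ rows has at least $2^t$ columns.*

*Proof.* Let $\rho=\max_ip_i$. For $2\le k\le D-1$, the interval $[\bar q_{k+1}+t\rho,\ \bar q_k-t\rho]$ has length at least $\rho$. It therefore contains a partial sum $\sigma_k$ of $p_1,p_2,\dots,p_N$. Put $\sigma_D=0$ and $\sigma_1=1$. These partial sums cut $\mathcal N$ into consecutive groups $I_D,I_{D-1},\dots,I_2$, where $I_k$ has probability $\sigma_{k-1}-\sigma_k$. With $\theta_k=\bar q_k-\sigma_k$, we have

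$$t\rho\le\theta_k\le\sum_{i\in I_k}p_i-t\rho. \tag{9}$$

Let $F$ be the face of $\mathcal S$ which minimizes $\sum_k(D+1-k)\sum_{i\in I_k}p_iw_i$. In formulation (4)–(5), the optimal solutions satisfy (4) with equality, and the problem separates into one continuous knapsack problem per level. At level $k$ the optimal solutions have $z_{ik}=1$ on $I_D,\dots,I_{k+1}$ and $z_{ik}=0$ on $I_{k-1},\dots,I_2$. On $I_k$ they are restricted only by $\sum_{i\in I_k}p_iz_{ik}=\theta_k$. Consequently $w_i=y_{k-1}+d_kz_{ik}$ for $i\in I_k$.

Thus $F$ is affinely isomorphic to a product of $D-1$ polytopes of the form in Lemma 6. Inequality (9) gives the hypothesis of that lemma. The theorem follows from Lemmas 5 and 6. $\square$

For example, fix $Y$ with $D\ge3$, and let $\max_ip_i=O(1/N)$. Then $O(N)$ columns suffice with $N+D-1$ rows. By Theorem 7 and the merging construction of Section 3, the least number of columns with $N+D-2$ rows is $2^{\Theta(N)}$.

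## 5 Lower Bounds for Equally Likely Scenarios

Theorem 7 gives the exact answer for polynomially many columns only when $D=O(N/\log N)$. In this section we assume (6). We pass to smaller and smaller faces of $\Pi(v)$, and show that rows disappear along the way.

### 5.1 Faces Which Save a Row

Fix a reduced representation of a polytope $P$. A face $F$ *saves a row* if $A_{J_F}$ does not have full row rank. By Lemma 5(b), $F$ then has a representation with fewer coupling rows. A *basis* is a set of columns of $A$ forming a nonsingular square matrix.

Let $h(c)=\max\{c^\top w:w\in P\}$. Let $K_F$ be the cone of vectors $c$ for which every point of $F$ attains this maximum. For each $c$, duality provides an optimal multiplier $\lambda$, with reduced costs $r_j=c^\top T_j-\lambda^\top A_j$, such that

$$h(c)=c^\top w^0+\lambda^\top b+\sum_j\max_{\ell_j\le z_j\le u_j}r_jz_j. \tag{10}$$

Every optimal $z$ has $z_j=u_j$ if $r_j>0$, and $z_j=\ell_j$ if $r_j<0$.

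**Lemma 8.** *Suppose that $F$ does not save a row. Then each $c\in K_F$ has a unique optimal multiplier $\lambda(c)$. On $K_F$, it agrees with the linear map obtained by solving $r_j=0$, $j\in\mathcal B$, for any basis $\mathcal B\subseteq J_F$. Moreover, $r_j(c)$ vanishes on $K_F$ for all $j\in J_F$, and no $r_j(c)$ takes both signs on $K_F$.*

*Proof.* Choose $z\in Q_F$ with $\ell_j<z_j<u_j$ for all $j\in J_F$. This point is optimal for every $c\in K_F$, so $r_j=0$ for $j\in J_F$. Since $J_F$ contains a basis, $\lambda$ is determined. If some $r_j$ took both signs on $K_F$, we would have $\ell_j=z_j=u_j$. This is impossible in a reduced representation. $\square$

Write $e_i$ for the unit vectors and $\mathbf 1_V=\sum_{i\in V}e_i$.

**Lemma 9.** *Let $c^V=c^\emptyset+\mathbf 1_V$ for $V\subseteq\Omega=\{1,2,3\}$. Suppose that for each $V$, the vectors $c^\emptyset$, $c^V$ and $c^\Omega$ lie in the cone $K_F$ of some face which does not save a row. If $\lambda$ agrees with one linear map at all eight points, then*

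$$\sum_{V\subseteq\Omega}(-1)^{|V|}h(c^V)=0.$$

*Proof.* The alternating sum of an affine function of $c$ is zero. It therefore suffices to consider the $j$th term of the sum in (10). On the eight points, $r_j$ agrees with a linear function. If it does not take both signs there, the term is a constant multiple of $r_j$.

Otherwise both bounds of $z_j$ are finite, and the term is a linear combination of $r_j$ and $|r_j|$. By Lemma 8, $r_j(c^\emptyset)=r_j(c^\Omega)=0$. Hence $r_j(c^{\Omega\setminus V})=-r_j(c^V)$. Since $|V|$ and $|\Omega\setminus V|$ have opposite parity, the alternating sum of $|r_j|$ vanishes. $\square$

### 5.2 Repeated Reference Values

**Lemma 10.** *Let $v\in\mathbb R^n$. Suppose that its largest value occurs exactly $s\ge1$ times, and its second largest value at least twice. Obtain $v'$ by deleting the $s+2$ largest entries. In any reduced representation of $\Pi(v)$ with fewer than $\binom ns$ columns, some face affinely isomorphic to $\Pi(v')$ saves a row.*

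*Proof.* After an affine change of scale, the two largest values are $1$ and $0$. For sets $U\subset I\subseteq\{1,\dots,n\}$ with $|U|=s$ and $|I|=s+2$, let $F_{U,I}$ be the face which maximizes $\mathbf 1_U+\mathbf 1_I$. On it, $w=1$ on $U$ and $w=0$ on $I\setminus U$, and it is a copy of $\Pi(v')$. Its cone contains

$$K_{U,I}=\{c\ge0:\ c_i=0\text{ for }i\notin I,\quad c_i\ge c_{i'}\text{ for }i\in U,\ i'\in I\setminus U\},$$

and $h(c)=\sum_{i\in U}c_i$ on $K_{U,I}$.

Suppose that none of these faces saves a row. We show that there are at least $\binom ns$ columns. By Lemma 8, $\lambda$ is well defined on the union $K$ of the cones $K_{U,I}$, and is linear on each of them.

*Step 1: the form of $\lambda$.* For $|V|\le s+2$, put $\tau(V)=\lambda(\mathbf 1_V)-\sum_{i\in V}\lambda(e_i)$. If $|V|\le s$, the vectors $e_i$ with $i\in V$ lie in a common cone, so $\tau(V)=0$.

Let $|I|=s+2$ and $U=I\setminus\{i,i'\}$ with $i\neq i'$. The four vectors in the identity $\mathbf 1_I+\mathbf 1_U=\mathbf 1_{I\setminus\{i\}}+\mathbf 1_{I\setminus\{i'\}}$ lie in $K_{U,I}$. Hence

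$$\tau(I)=\tau(I\setminus\{i\})+\tau(I\setminus\{i'\}).$$

As $|I|\ge3$, the vector $\tau(I\setminus\{i\})$ does not depend on $i\in I$. Any two sets of size $s+1$ are connected by exchanges of single elements. So $\tau$ takes one value $\gamma$ on all of them.

The cone $K_{U,I}$ contains the vectors $e_i$ for $i\in U$ and $\mathbf 1_{U\cup\{i'\}}$ for $i'\in I\setminus U$, and these span $\mathbb R^I$. It follows that

$$\lambda(c)=\sum_ic_i\lambda(e_i)+\gamma\Big(\sum_ic_i-h(c)\Big)\qquad c\in K.$$

Consequently there are vectors $a^j\in\mathbb R^n$ such that

$$r_j(c)=(\gamma^\top A_j)\,h(c)-(a^j)^\top c\qquad c\in K. \tag{11}$$

*Step 2: $\gamma\ne0$.* Otherwise $\lambda$ is linear on $K$. Take $I\supseteq\Omega$ and $c^\emptyset=\mathbf 1_{I\setminus\Omega}$. The vectors $c^\emptyset$, $c^V$ and $c^\Omega$ lie in $K_{U,I}$ for $U=(I\setminus\Omega)\cup\{i\}$. Here $i$ is any element of $V$, or of $\Omega$ if $V$ is empty. So Lemma 9 applies. But $h(c^\emptyset)=s-1$, and $h(c^V)=s$ for $V\ne\emptyset$. The alternating sum is $-1$, a contradiction.

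*Step 3: a separate column for each $U$.* Fix $U$ and choose $I\supset U$. The columns in $J_{F_{U,I}}$ have full rank, so one of them satisfies $\gamma^\top A_j\ne0$. Put $a=a^j/(\gamma^\top A_j)$, a vector which depends only on $j$. By (11) and Lemma 8, the function

$$\phi(c)=h(c)-a^\top c$$

vanishes on $K_{U,I}$, and does not take both signs on any cone $K_{U',I'}$. The first property gives $a_i=1$ on $U$ and $a_i=0$ on $I\setminus U$.

Now let $i\notin I$. Choose $i_1\in U$ and $i_0\in I\setminus U$, and put

$$U'=(U\setminus\{i_1\})\cup\{i_0\},\qquad I'=U\cup\{i_0,i\}.$$

Both $e_{i_0}$ and $\mathbf 1_{I'}$ lie in $K_{U',I'}$. We have $\phi(e_{i_0})=1$ and $\phi(\mathbf 1_{I'})=s-(s+a_i)=-a_i$. So $a_i\le0$.

Therefore $U=\{i:a_i>0\}$, and $j$ determines $U$. Different sets $U$ thus give different columns. $\square$

**Theorem 11.** *Assume (6) with all $n_k\ge3$, and put $N_k=n_1+\dots+n_k$. Every formulation of $\mathcal S$ with $C$ columns has at least*

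$$N+\Big|\Big\{k\in\{2,\dots,D\}:\binom{N_k-2}{n_k-2}>C\Big\}\Big|$$

*coupling rows.*

*Proof.* Let $v^k$ consist of the $N_k-2$ smallest entries of $v$. Then $\Pi(v^D)$ is a copy of a face of $\Pi(v)$, which is a face of $\mathcal S$. Likewise, $\Pi(v^{k-1})$ is a copy of a face of $\Pi(v^k)$. By Lemma 5, we obtain a reduced representation of $\Pi(v^D)$ with at most $C$ columns and at least $N$ fewer coupling rows than the formulation.

Pass successively to $\Pi(v^{D-1}),\dots,\Pi(v^1)$. The numbers of columns and coupling rows never increase. The largest value of $v^k$ occurs $n_k-2$ times, and deleting its $n_k$ largest entries gives $v^{k-1}$. So if $\binom{N_k-2}{n_k-2}>C$, Lemma 10 lets us choose the next face so that a coupling row is lost. The number of coupling rows cannot become negative. $\square$

**Corollary 12.** *Fix an integer $a\ge2$, let $N$ be sufficiently large, and let $2\le D\le N$. For $N$ equally likely scenarios, there is a reference variable with at most $D$ values for which every formulation with at most $N^a$ columns has at least*

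$$N+\min\{D-1,\ \lfloor N/(a+4)\rfloor\}$$

*coupling rows. For $D\le N/(a+4)$, the worst case is therefore exactly $N+D-1$, whether or not convexity rows are counted.*

*Proof.* Let $d$ be the minimum in the statement. Take $n_2=\dots=n_{d+1}=a+3$ and $n_1=N-d(a+3)\ge N/(a+4)$. Each binomial coefficient in Theorem 11 is at least $\binom{n_1}{a+1}$, which exceeds $N^a$ for large $N$. The upper bound is Theorem 3. $\square$

The column threshold in Theorem 11 has the right order in the exponent. Suppose that $D\ge3$, $n_1\ge N/2$ and $n_2=\dots=n_D=s\ge3$. A formulation with $N+D-2$ rows needs at least $(N/2s)^{s-2}$ columns. Merging the two highest levels gives one with at most $\binom Ns\binom N{2s}+ND$ columns. The least number of columns is thus $\exp(\Theta(s\log(N/s)))$.

Theorem 11 also has a consequence for risk measures. By (7), the support function $h$ of $\Pi(v)$ is a linear function plus a positive combination of $D-1$ conditional values-at-risk. The formula of [14] expresses it as a minimum over $D-1$ auxiliary variables. Consider any other formula

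$$h(c)=\min_{\lambda\in\mathbb R^m}\Big\{\phi_0(c,\lambda)+\sum_{j=1}^C\phi_j(c,\lambda)^+\Big\}$$

with linear functions $\phi_j$. Its dual is a representation of $\Pi(v)$ with $m$ rows and $C$ columns. If all $n_k\ge3$ and $C$ is less than every binomial coefficient in Theorem 11, the proof above gives $m\ge D-1$. Related bounds are known for formulas which are expectations of one loss function [7]. Here each term may depend on all scenarios.

### 5.3 Distinct Reference Values

The experiments in [11] have $D=N$. By Proposition 4, the number of rows then depends on the spacing of the values.

**Theorem 13.** *Assume (6). Suppose that $v$ contains $\kappa$ disjoint triples of consecutive entries, none of them in arithmetic progression. Then every formulation of $\mathcal S$ with $C$ columns has at least $N+\kappa/\log_2(2C)$ rows.*

*Proof.* To a reduced representation with $m$ rows assign the number $\Phi$, equal to $2^m$ times the number of bases. If $m=0$, the empty set is the only basis. Then $1\le\Phi\le(2C)^m$.

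Passing to a face $F$ increases neither factor of $\Phi$. For the second factor, note that a maximal independent subset of $J_F$ extends to a basis, and is recovered by intersecting that basis with $J_F$.

Deleting the largest entry of $v$ corresponds to passing to a face. Delete entries from the top, and consider a moment when the three largest remaining entries $v_n,v_{n-1},v_{n-2}$ form one of the given triples. Assigning them to the coordinates $1,2,3$ in the six possible orders gives six faces. Each is a copy of the polytope obtained by deleting the triple. We show that one of them has at most half the current value of $\Phi$.

This is clear if one of them saves a row. Otherwise, suppose that every two of them have a common basis among their columns. By Lemma 8, $\lambda$ then agrees with one linear map on the vectors $\mathbf 1_V$, $V\subseteq\Omega$. Lemma 9 with $c^\emptyset=0$ gives

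$$0=-3v_n+3(v_n+v_{n-1})-(v_n+v_{n-1}+v_{n-2})=-(v_n-2v_{n-1}+v_{n-2}),$$

a contradiction. So two of the faces have no common basis, and one of these two has at most half of the bases.

Thus $\Phi$ is halved $\kappa$ times. By Lemma 5, a formulation with $N+m$ rows must satisfy $2^\kappa\le(2C)^m$. $\square$

## 6 First-Order Stochastic Dominance

A mixed-integer formulation of first-order dominance is a system (1), with some variables required to be integer, which is solvable exactly when $W\succeq_{(1)}Y$. Call it *tight* if its linear relaxation is a formulation of $\mathcal S$. Luedtke's formulation cFSD is tight [11, Theorem 6] and has $2N+2D$ rows.

**Theorem 14.** *There is always a tight formulation with at most $N+D$ rows and $O(ND)$ columns. Under the hypothesis of Theorem 7, every tight formulation with fewer than $2^t$ columns has at least $N+D-1$ rows. Theorems 11 and 13 also hold for tight formulations.*

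*Proof.* The lower bounds follow by relaxing integrality.

For the upper bound, take (4), and (5) with "$\ge$", with binary $z$. Number the pairs $(i,k)$ with $2\le k\le D-1$ by distinct nonnegative integers $\nu(i,k)$. Add binary variables $\pi_{ik}$ for these pairs, and the single row

$$\sum_{i,k}3^{\nu(i,k)}(z_{ik}-z_{i,k+1}-\pi_{ik})=0. \tag{12}$$

This is the classical aggregation of integer equations [2]. At binary points each expression in parentheses lies in $\{-2,-1,0,1\}$. Considering the nonzero term with the smallest $\nu$ shows that (12) holds only if all of them vanish. Hence $z_{i2}\ge\dots\ge z_{iD}$. Setting $\pi_{i1}=1-z_{i2}$ and $\pi_{iD}=z_{iD}$ identifies the integer solutions with those in Theorem 2.

By Theorem 3, every solution of the relaxation has $w\in\mathcal S$. Conversely, for $w\in\mathcal S$, a solution $\pi$ of (2)–(3) together with $z_{ik}=\sum_{j\ge k}\pi_{ij}$ satisfies the relaxation. $\square$

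The coefficients in (12) are exponentially large. We use this row only to locate the optimum, and do not propose it for computation.

## 7 Concluding Remarks

When each reference value is much more likely than any single scenario, $N+D-1$ is the exact number of rows needed by formulations of moderate size. Fewer rows need not mean shorter solution times. In [11], formulation cSSD2 has more rows than cSSD1 and was solved faster. We have not tested (4)–(5) or the formulation of Proposition 4 computationally.

Three questions remain open. First, for $N$ distinct and irregularly spaced reference values and polynomially many columns, the number of rows beyond $N$ lies between $\Omega(N/\log N)$ and $N/2$. Second, for unequal probabilities and $D$ much larger than $N$, we do not know whether the number of rows must continue to grow with $D$. Third, it would be interesting to know whether the extra row (12) is necessary in a tight first-order formulation with $D\ge3$.

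## References

[1] B. K. Beare, J. Seo, and Z. Zheng, *Stochastic arbitrage with market index options*, arXiv:2207.00949.

[2] G. H. Bradley, *Transformation of integer programs to knapsack problems*, Discrete Math., 1 (1971), pp. 29–45.

[3] G. B. Dantzig and R. M. Van Slyke, *Generalized upper bounding techniques*, J. Comput. System Sci., 1 (1967), pp. 213–226.

[4] G. B. Dantzig and P. Wolfe, *Decomposition principle for linear programs*, Oper. Res., 8 (1960), pp. 101–111.

[5] D. Dentcheva and A. Ruszczyński, *Optimization with stochastic dominance constraints*, SIAM J. Optim., 14 (2003), pp. 548–566.

[6] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis, *Combinatorial bounds on nonnegative rank and extended formulations*, Discrete Math., 313 (2013), pp. 67–83.

[7] R. Frongillo and I. A. Kash, *Elicitation complexity of statistical properties*, Biometrika, 108 (2021), pp. 857–879.

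[8] M. X. Goemans, *Smallest compact formulation for the permutahedron*, Math. Program., 153 (2015), pp. 5–11.

[9] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, in Proc. IPCO 2011; arXiv:1011.3597.

[10] V. Kaibel and M. Walter, *Simple extensions of polytopes*, Math. Program., 154 (2015), pp. 381–406.

[11] J. Luedtke, *New formulations for optimization under stochastic dominance constraints*, SIAM J. Optim., 19 (2008), pp. 1433–1450. Numbering follows the version of April 26, 2008.

[12] W. Ogryczak and T. Śliwiński, *On efficient WOWA optimization for decision support under risk*, Internat. J. Approx. Reason., 50 (2009), pp. 915–928.

[13] A. Postnikov, *Permutohedra, associahedra, and beyond*, Int. Math. Res. Not., (2009), pp. 1026–1106.

[14] R. T. Rockafellar and S. Uryasev, *Optimization of conditional value-at-risk*, J. Risk, 2 (2000), pp. 21–41.

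[15] G. C. Shephard, *Decomposable convex polyhedra*, Mathematika, 10 (1963), pp. 89–95.

[16] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.

[17] G. M. Ziegler, *Lectures on Polytopes*, Springer, New York, 1995.
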